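\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ee}{\mathbf e}
\newcommand{\col}{\operatorname{col}}
\begin{document}

\title{Sensorless Adaptive Vibration Suppression in Two-Mass and Multi-Mass Systems with an Unmodeled Load: A Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elastic drive with unknown parameters and one speed sensor is required to recover its physical states and the gains of an exponentially stable ideal closed loop, and to follow that loop. The existing guarantee assumes finite excitation, constant parameters and a known exosystem for the load torque. We give a deterministic sampled controller with square-wave probing that needs no excitation assumption and no load model. For two masses, let the load torque and the inverse load inertia be bounded together with two derivatives, the second being uniformly continuous. Then: ({\it i}) without noise, and with a sampling step that tends to zero, all three errors tend to zero, exponentially if the modulus of continuity is known or of H\"older type; jumps with a dwell time are allowed, the gain error being exempt for four probing periods after each jump of the inertia; ({\it ii}) for a known small noise level $\epsilon$ and a known H\"older exponent $\alpha$, a fixed step gives an ultimate error $O(\epsilon^{\alpha/(5+\alpha)})$; ({\it iii}) if the ideal gains have a nonzero derivative in the load inertia, then no deterministic controller with bounded torque achieves the goal for all loads whose second derivative is merely bounded, and none with signals bounded uniformly in $\epsilon$ improves the noise exponent. For $N$ masses, two derivatives become $2N-2$, and the number $5$ becomes $4N-3$.
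\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{hafts} and couplings make a drive oscillate, and a PI speed controller alone cannot assign the damping of these oscillations. Feedback from the shaft torque and the load speed can do so \cite{SO07}. However, these signals are seldom measured, and the proper gains depend on inertias and stiffnesses that are seldom known. In practice both are often estimated by an extended Kalman filter \cite{SO12}.

Glushchenko and Lastochkin \cite{GL23} gave a convergence theorem for this problem. Their Theorem~2 states that the state observation error, the gain error and the deviation from the ideal closed loop of a two-mass drive vanish exponentially. It has three restrictions:
\begin{enumerate}
\item[\textbf{D1}] a regressor formed from closed-loop signals is assumed to be finitely exciting (FE);
\item[\textbf{D2}] the load torque is the output of a known linear exosystem;
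\item[\textbf{D3}] the parameters are constant and the measurement is exact. Jumps of the load and of its inertia are handled by a resetting rule that the theorem does not cover.
\end{enumerate}

Later work relaxes \textbf{D2} in two ways. The first keeps the exosystem but lets it be uncertain. The observer of \cite{GL23b}, which builds on \cite{PBOI}, recovers the physical states in this setting, assuming FE and bounded trajectories. The recent adaptive regulators \cite{LW26,ZZ26} also retain an exosystem. The second way replaces the exosystem by independence conditions. The estimator of \cite{GL24} converges if the disturbance is independent of an instrumental variable and an excitation condition holds. Those of \cite{GL26} reach an adjustable neighborhood of the true parameters under persistent excitation, if enough regressor entries are independent of the disturbance. None of these results tells us how little can be assumed about the load if the goal of \cite{GL23} is to remain attainable.

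We answer this question on the scale of smoothness, for a chain of $N\ge2$ masses. The contributions are as follows.
\begin{enumerate}
\item[\textbf{C1}] The goal of \cite{GL23} is achieved without FE, an exosystem or known parameter bounds (Theorems~1 and~2, Corollary~1). The load torque and the inverse load inertia may be any functions with $2N-2$ bounded derivatives, the last one uniformly continuous, between jumps separated by a dwell time. The ideal loop must be uniformly exponentially stable. Exact convergence requires noise-free measurements and a vanishing sampling step, and the gain error is exempt briefly after each jump of the inertia. The rate is exponential if the modulus of continuity is known or of H\"older type.
\item[\textbf{C2}] For a known small noise level $\epsilon$ and a known H\"older exponent $\alpha$, a fixed step gives an ultimate error of order $\epsilon^{\alpha/(4N-3+\alpha)}$. With a sufficiently small fixed step, the loop is bounded under every bounded load and noise (Proposition~1).
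\item[\textbf{C3}] For deterministic controllers with bounded signals, and for gains with a nonzero derivative in the load inertia, these results are sharp (Theorem~3). Uniform continuity cannot be weakened to boundedness, the noise exponent cannot be improved, and a sampled controller must let its step vanish.
\end{enumerate}

The mechanism is simple. When the motor torque jumps, the derivatives of the motor speed jump by multiples of the Markov parameters of the plant. A smooth load does not contribute to these jumps, however large it is.

Several ingredients have precedents. The closest design idea is that of Miller and coauthors, who probe the plant in each short period and apply an estimate of the ideal control, also under varying or jumping parameters \cite{M03,M06,MV14,SNM19}. Those designs use a fixed period and a known uncertainty set, and aim at stability and approximate performance. Square-wave injection is studied in \cite{C16}, and probing scaled to the size of the signals goes back at least to \cite{KS86}. Recovering a spring--mass chain from its response at one end is classical \cite{G04}. The lower bounds use the two-point argument of optimal recovery, familiar from numerical differentiation \cite{L03}. What is new here, to our knowledge, is exact closed-loop convergence under an unmodeled load, together with the matching limits.

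Section~II formulates the problem, and Section~III contains the design and the theorems. Section~IV gives explicit formulas for two masses, and Section~V concludes. All proofs are in the appendices.

\textbf{Notation and Definitions.} The norm $\|\cdot\|$ is Euclidean, $\R_>$ is the set of positive numbers, and $\ee_j$ is the unit vector of the coordinate with index $j$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(h)\ge h$ for $h\le1$. The H\"older moduli are $\omega(h)=h^\alpha$, $0<\alpha\le1$.

\textbf{Definition 1.} \emph{A function $f$ belongs to $C^{l,\omega}(L)$ on an interval if $f,\dot f,\dots,f^{(l)}$ are bounded there by $L$ and $|f^{(l)}(t)-f^{(l)}(t')|\le L\omega(|t-t'|)$.}

Every function with $l$ bounded derivatives, the last one uniformly continuous, belongs to such a class.

\section{Problem statement}
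Let $n=2N-1\ge3$ and $q=2n-1$. The drive is described by
\begin{equation}\label{plant}
\begin{gathered}
\theta_j\dot x_j=x_{j-1}-x_{j+1},\qquad j=1,\dots,n,\\
x_0:=u,\qquad x_{n+1}:=\delta,\qquad y=x_1+\nu .
\end{gathered}
\end{equation}
Odd indices refer to speeds and inertias, and even ones to shaft torques and compliances. The signals $u$, $\delta$ and $\nu$ are the motor torque, the load torque and the measurement noise. Only $y$ is measured, and $\theta\in\R_>^n$ is unknown. For $n=3$ this is the model of \cite{GL23}, with the indices $2$ and $3$ interchanged. With $x_p=\col\{x_1,\dots,x_n\}$, we write \eqref{plant} as
\[
\dot x_p=A(\theta)x_p+Bu+D(\theta)\delta ,
\]
where $B=\ee_1/\theta_1$, $D=-\ee_n/\theta_n$, and the only nonzero entries of $A$ are $A_{j,j\mp1}=\pm1/\theta_j$.

\textbf{Assumption 1.} \emph{The parameters $\theta_1,\dots,\theta_{n-1}$ are constant, and $0<\underline\theta\le\theta_n(t)\le\overline\theta$. The load is $\delta=\delta_s+\delta_r$, where $\delta_r$ and $\nu$ are measurable and bounded by $\epsilon\ge0$. The functions $\delta_s$ and $1/\theta_n$ are right-continuous. They belong to $C^{n-1,\omega}(L)$ on each interval between break instants, and the breaks, if any, are at least $\tau_d>0$ apart.}

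The controller does not know $\underline\theta$, $\overline\theta$, $L$, $\tau_d$ or the breaks.

Given a bounded measurable reference $r$, the controller contains the integrator $\dot e_I=r-y$, to which we assign the index $0$. The state $x=\col\{e_I,x_p\}$ obeys
\begin{equation}\label{aug}
\dot x=\mathcal A(\theta)x+\mathcal Bu+\mathcal D(\theta)\delta+\ee_0(r-\nu),
\end{equation}
where
\[
\mathcal A=\begin{bmatrix}0&-\ee_1\T\\0&A\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\quad
\mathcal D=\begin{bmatrix}0\\D\end{bmatrix}.
\]
The ideal control is $u^*=\kappa\T(\theta)x^*$, and the ideal loop is
\begin{equation}\label{ideal}
\dot x^*=A_{ref}x^*+\mathcal D\delta+\ee_0r,\quad A_{ref}=\mathcal A+\mathcal B\kappa\T(\theta).
\end{equation}

\textbf{Assumption 2.} \emph{The map $\kappa:\R_>^n\to\R^{n+1}$ is known and locally Lipschitz. The transition matrix of $A_{ref}(t)$ satisfies $\|\Phi(t,s)\|\le Ke^{-\lambda(t-s)}$ for $t\ge s\ge0$ and some $K,\lambda>0$.}

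For constant $\theta$, the second condition says that $A_{ref}$ is Hurwitz. The gain formulas (13) and (16) of \cite{GL23} are smooth on $\R_>^3$. A bounded output of an observable exosystem has bounded derivatives of all orders. Thus the setting of \cite{GL23}, with these gains, is the case $n=3$, $\epsilon=0$, $\omega(h)=h$, with constant $\theta$ and no breaks.

\textbf{Goal.} Using $y$ and $r$, generate $u$ and estimates $\hat x_p$, $\hat\kappa$ so that, for $\epsilon=0$,
\begin{equation}\label{goal}
\zeta(t):=\col\{\tilde x_p(t),e_{ref}(t),\tilde\kappa(t)\}\to0,
\end{equation}
where $\tilde x_p=\hat x_p-x_p$, $e_{ref}=x-x^*$ and $\tilde\kappa=\hat\kappa-\kappa(\theta)$. For $\epsilon>0$, the ultimate bound on $\zeta$ should be of the smallest possible order. A causal estimate cannot follow a jump of $\theta_n$ instantly, so short intervals after such jumps will be excluded for $\tilde\kappa$.

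\section{Main result}
We first express the state and the parameters through derivatives of the motor speed. Define the Markov parameters
\[
m_j(\theta)=\ee_1\T A^{2j-2}(\theta)B,\qquad m=\col\{m_1,\dots,m_n\}.
\]

\textbf{Lemma 1.} \emph{a) On any interval where $u$ equals a constant $v$, the vector $z=\col\{x_1,\dot x_1,\dots,x_1^{(n-1)}\}$ satisfies}
\begin{equation}\label{ZPsi}
z=Z(\theta)\col\{v,x_p\},\qquad x_p=\Psi(\theta)\col\{v,z\},
\end{equation}
\emph{where $Z$ and $\Psi$ are known smooth matrices that do not depend on $\theta_n$.}

\emph{b) There are known smooth functions $R_j$, with $R_1=0$, such that}
\begin{equation}\label{markov}
m_j(\theta)=\frac{(-1)^{j-1}}{(\theta_1\cdots\theta_{j-1})^2\theta_j}+R_j(\theta_1,\dots,\theta_{j-1}).
\end{equation}
\emph{Hence $m$ is a diffeomorphism of $\R_>^n$ onto an open set, and it is inverted by solving \eqref{markov} for $\theta_1,\dots,\theta_n$ in turn.}

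\emph{The proof is in Appendix A.}

Choose steps $h_k\in(0,1]$ with $\sum_kh_k=\infty$ and probing ratios $\sigma_k\in(0,1]$. Time is divided into \emph{frames} $I_k=[t_k,t_{k+1}]$, where $t_0=0$ and $t_{k+1}=t_k+2qh_k$. The midpoint of $I_k$ is $\bar t_k$. On $[t_k,t_{k+1})$ the torque is
\begin{equation}\label{u}
u(t)=v_k+a_k\operatorname{sgn}(t-\bar t_k),\qquad a_k=\sigma_k\mu_k .
\end{equation}
The feedback value $v_k$ and the scale $\mu_k$ are defined below. They satisfy $\mu_k\ge\max\{1,|v_k|\}$.

Let $P_k^\pm$ be the polynomial of degree at most $q$ that interpolates $y$ at the points $\bar t_k\pm lh_k$, $l=0,\dots,q$. Let $d^\pm_{i,k}$ be its $i$th derivative at $\bar t_k$. At the end of the frame, compute the vectors $\hat m_k$ and $\hat z_k$ with entries
\begin{equation}\label{raw}
\hat m_{j,k}=\frac{d^+_{2j-1,k}-d^-_{2j-1,k}}{2a_k},\qquad
\hat z_{i,k}=\frac{d^+_{i,k}+d^-_{i,k}}{2},
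\end{equation}
for $j=1,\dots,n$ and $i=0,\dots,n-1$. Their accuracy is governed by
\begin{equation}\label{rho}
\rho_k=\frac{\omega(h_k)+\epsilon h_k^{-q}}{\sigma_k}\ \ge\ \max\{h_k,\epsilon\}.
\end{equation}

Below, $C$ denotes positive constants, and $\rho_*$ is a sufficiently small positive constant with $8q\rho_*<\min\{1,\tau_d\}$. They depend only on $n$, $\sup|r|$ and the data of Assumptions~1 and~2 other than $\epsilon$. In particular, they do not depend on the initial states, $h_k$ or $\sigma_k$. A frame is \emph{clean} if its interior contains no break. Put
\[
W_k=1+\mu_k+\max_{I_k}\|x\|,\quad z_k=Z(\theta)\col\{v_k,x_p(\bar t_k)\}.
\]

\textbf{Lemma 2.} \emph{Let Assumption~1 hold and $\rho_k\le\rho_*$. Then}
\begin{align}
\|x(t)-x(t')\|&\le Ch_kW_k,\qquad t,t'\in I_k,\label{var}\\
\|\hat z_k-z_k\|&\le C\rho_kW_k.\label{zerr}
\end{align}
\emph{If the frame is clean, then also}
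\begin{equation}\label{merr}
\|\hat m_k-m(\theta(\bar t_k))\|\le C\rho_kW_k/\mu_k .
\end{equation}

\emph{The proof is in Appendix B.}

\subsection{Estimation of States and Controller Parameters}
For $k\le3$, set $\hat\theta_k=\col\{1,\dots,1\}$, $\hat x_{p,k}=0$ and $v_k=0$. For $k\ge3$, compute at time $t_{k+1}$ the componentwise median
\begin{equation}\label{med}
\bar m_k=\operatorname{med}\{\hat m_{k-2},\hat m_{k-1},\hat m_k\}.
\end{equation}
If $m(\vartheta)=\bar m_k$ has a solution $\vartheta\in[h_k,1/h_k]^n$, set $\hat\theta_{k+1}=\vartheta$. Otherwise set $\hat\theta_{k+1}=\hat\theta_k$. No singular operation is therefore performed. Next, set
\begin{equation}\label{fb}
\begin{aligned}
\hat x_{p,k+1}&=\Psi(\hat\theta_{k+1})\col\{v_k,\hat z_k\},\\
v_{k+1}&=\kappa\T(\hat\theta_{k+1})\col\{e_I(t_{k+1}),\hat x_{p,k+1}\}.
\end{aligned}
\end{equation}
The scale starts at $\mu_0=1$ and is updated for all $k\ge0$ by
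\begin{equation}\label{mu}
\mu_{k+1}=1+\tfrac12\mu_k+\|\hat z_k\|+|e_I(t_{k+1})|+|v_k|+|v_{k+1}|.
\end{equation}
On $[t_k,t_{k+1})$, the estimates are $\hat\theta=\hat\theta_k$, $\hat\kappa=\kappa(\hat\theta_k)$ and $\hat x_p=\hat x_{p,k}$. The memory and the work per frame are bounded.

Let $E$ be the union of the intervals $[t_k,t_{k+1})$, $k\ge3$, for which $\theta_n$ jumps in $(t_{k-3},t_{k+1})$. Each jump contributes at most four frames to $E$. Let $\chi$ be the indicator of $E$, and put $\bar\rho_k=\sup_{i\ge k-3}\rho_i$.

\textbf{Theorem 1.} \emph{Let Assumption~1 hold, let $\kappa$ be locally Lipschitz, and let $\rho_k\le\rho_*$ for all $k\ge k_0$. Then, for $k\ge k_1:=k_0+4$ and $t\in[t_k,t_{k+1})$:}
\begin{enumerate}
\item[1)] $\|x(t)\|\le C\mu_k$ \emph{and} $\|\tilde x_p(t)\|\le C\bar\rho_k\mu_k$;
\item[2)] $\|\hat\theta(t)-\theta(t)\|+\|\tilde\kappa(t)\|\le C(\bar\rho_k+\chi(t))$.
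\end{enumerate}

\emph{The proof is in Appendix C.}

\textbf{Remark 1.} \emph{The second bound involves neither the size of the state nor the stability of the loop. The scale \eqref{mu} makes the probing large enough to ensure this. The median discards a frame spoiled by a jump, so jumps need not be detected.}

\subsection{Closed-Loop Convergence}
\textbf{Theorem 2.} \emph{Let Assumptions~1 and~2 hold, and let $\rho_k\le\rho_*$ for all $k\ge k_0$. Put $\Gamma=\mu_{k_1}+\|x^*(0)\|$. For any initial state, the controller \eqref{u}, \eqref{raw}, \eqref{med}--\eqref{mu} gives a bounded solution on $[0,\infty)$ with the following properties.}
\begin{enumerate}
\item[1)] \emph{$\|x(t)\|+|u(t)|\le C\Gamma$ for $t\ge t_{k_1}$. If $k_0=0$, then $\Gamma$ and $\sup_{t\ge0}(\|x\|+|u|)$ are at most $C(1+\|x(0)\|+\|x^*(0)\|)$.}
\item[2)] \emph{For all $j\ge k_1$ and $t\ge t_j$,}
\begin{equation}\label{main}
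\begin{aligned}
\|\tilde x_p(t)\|+\|e_{ref}(t)\|&\le C\Gamma\big(e^{-\lambda(t-t_j)}+\bar\rho_j\big),\\
\|\tilde\kappa(t)\|&\le C(\bar\rho_j+\chi(t)).
\end{aligned}
\end{equation}
\end{enumerate}

The condition on $\rho_k$ involves no closed-loop signal. For $\epsilon=0$, it can be met without knowing $\rho_*$.

\textbf{Corollary 1.} \emph{Let Assumptions~1 and~2 hold, and fix $h_0,\sigma\in(0,1]$. Statements about $\tilde\kappa$ and $u-u^*$ refer to $t\notin E$. The set $E$ is bounded if $\theta_n$ has finitely many jumps.}
\begin{enumerate}
\item[a)] \emph{Let $\epsilon=0$, $h_k=h_0/(k+1)$ and $\sigma_k=\sigma$. This one controller achieves \eqref{goal} for every modulus $\omega$, and does so exponentially for every H\"older modulus.}
\item[b)] \emph{Let $\epsilon=0$ and $\sigma_k=e^{-t_k}$. Let $h_k$ be the least root of $\omega(h)=e^{-2t_k}$. Then $\zeta$ and $u-u^*$ vanish exponentially. For a H\"older modulus with unknown exponent, the same holds with $h_k=e^{-t_k^2}$.}
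\item[c)] \emph{Let $\omega(h)=h^\alpha$, $\epsilon>0$, $h_k=\epsilon^{1/(q+\alpha)}$ and $\sigma_k=\sigma$. If $2\epsilon^{\alpha/(q+\alpha)}\le\sigma\rho_*$, then}
\[
\limsup_{t\to\infty}\|\zeta\|\le \frac C\sigma\big(1+\|x(0)\|+\|x^*(0)\|\big)\epsilon^{\frac{\alpha}{q+\alpha}} .
\]
\end{enumerate}

\emph{Theorem 2 and Corollary 1 are proved in Appendix D.}

Part b) gives the conclusion of \cite[Theorem~2]{GL23} without FE and without an exosystem. The probing then dies out exponentially as well.

A controller with a fixed step remains safe when the noise exceeds its design level or the load is not smooth at all.

\textbf{Proposition 1.} \emph{Let Assumptions~1 and~2 hold with an arbitrary $\epsilon\ge0$. Let $h_k=h$ and $\sigma_k=\sigma$, where $\omega(h)\le\sigma\rho_*/2$. Then}
\[
\sup_{t\ge0}\big(\|x\|+|u|\big)\le C_h(1+\epsilon+\|x(0)\|),
\]
\emph{where $C_h$ may also depend on $h$ and $\sigma$.}

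\emph{The proof is in Appendix E.}

\subsection{Limits of Achievable Performance}
Now consider any deterministic causal controller that produces $u$, $\hat x_p$ and $\hat\kappa$ from $r$ and $y$. It may depend on $\epsilon$. A \emph{run} is a closed-loop solution on $[0,\infty)$. The \emph{nominal run} has a constant parameter $\theta$, $\delta=\nu=0$ and $x(0)=0$.

\textbf{Theorem 3.} \emph{Let $A_{ref}$ be Hurwitz at $\theta$, and let $\kappa$ be differentiable at $\theta$ with $\partial\kappa/\partial\theta_n\ne0$. Let $r=\sin\Omega t$, where $\Omega>0$ lies outside a finite set determined by $\theta$ and $\kappa$. Fix $U,L>0$ and $\alpha\in(0,1]$. There are $c,\Delta_*,\epsilon_*>0$ such that the following holds for every controller whose nominal run satisfies $|u|+\|x_p\|\le U$.}
\begin{enumerate}
\item[a)] \emph{For $0<\Delta\le\Delta_*$, there is a noise-free run with parameter $\theta+\Delta\ee_n$, whose load is bounded by $L$ together with its first $n-1$ derivatives (the last one almost everywhere), with this property: each of $\limsup\|\tilde\kappa\|$ and $\limsup\|e_{ref}\|$ is at least $c\Delta$ in this run or in the nominal one.}
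\item[b)] \emph{For $0<\epsilon\le\epsilon_*$, there is a run with a constant parameter within $\Delta_*$ of $\theta$, a load in $C^{n-1,\omega}(L)$ for $\omega(h)=h^\alpha$, noise bounded by $\epsilon$ and $\|x(0)\|\le1$, with this property: each of $\limsup\|\tilde\kappa\|$ and $\limsup\|e_{ref}\|$ is at least $c\epsilon^{\alpha/(q+\alpha)}$ in this run or in the nominal one.}
\item[c)] \emph{Suppose that the controller reads $y$ and $e_I$ only at sampling instants, and that the sampling intervals of the nominal run do not tend to zero. Then $\tilde x_p\to0$ fails in the nominal run, or in a noise-free run with the same $\theta$ and a load that has bounded derivatives of all orders.}
\end{enumerate}

\emph{The proof is in Appendix F.}

If \eqref{goal} holds in the nominal run, then $x_p$ is bounded there. Part a) therefore excludes every deterministic controller with bounded torque. Together with Corollary~1a), it places the threshold between a uniformly continuous and a merely bounded derivative $\delta^{(n-1)}$. Part b) matches Corollary~1c), whose signals are bounded uniformly in $\epsilon$ by Theorem~2.

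\textbf{Remark 2.} \emph{The improvement over \cite{GL23} has a price. The torque \eqref{u} is discontinuous, and exact convergence uses an unbounded sampling rate, even if the load happens to come from an exosystem. For unmodeled loads, Theorem~3c) shows that a sampled controller cannot avoid such a rate. Randomized controllers and loads smoother than those considered here are not covered by the lower bounds a) and b).}

\section{Example: two masses}
For $n=3$, a frame has ten steps, and Lemma~1 gives
\begin{gather*}
\theta_1=\frac1{m_1},\quad\theta_2=-\frac{m_1^2}{m_2},\quad
\theta_3=\frac{m_2^2}{m_1(m_1m_3-m_2^2)},\\
x_2=v-\theta_1\dot x_1,\qquad x_3=x_1+\theta_1\theta_2\ddot x_1 .
\end{gather*}
Omit the index $k$, and let $Y^\pm\in\R^6$ have the entries $y(\bar t+lh)\pm y(\bar t-lh)$, $l=0,\dots,5$. Then \eqref{raw} becomes
\begin{gather*}
\hat m_j=\frac{w_{2j-1}Y^+}{2ah^{2j-1}},\qquad j=1,2,3,\\
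\hat z_0=y(\bar t),\quad \hat z_1=\frac{w_1Y^-}{2h},\quad\hat z_2=\frac{w_2Y^+}{2h^2},
\end{gather*}
with the row vectors
\begin{align*}
w_1&=\tfrac1{60}(-137,300,-300,200,-75,12),\\
w_2&=\tfrac1{12}(45,-154,214,-156,61,-10),\\
w_3&=\tfrac14(-17,71,-118,98,-41,7),\\
w_5&=(-1,5,-10,10,-5,1).
\end{align*}

The pole-placement law of \cite{GL23} has the integral gain $\theta_1\theta_2\theta_3\omega_d^4$, where $\omega_d$ is the desired frequency. It thus meets the condition $\partial\kappa/\partial\theta_3\ne0$ of Theorem~3. For loads with a Lipschitz second derivative, the best possible noise exponent is $1/6$.

The scenario simulated in \cite{GL23} has a square-wave reference, one jump of the load inertia and one jump of the load torque. It satisfies Assumption~1 with $\epsilon=0$. It also satisfies Assumption~2, since $A_{ref}$ switches once between two Hurwitz matrices. Corollary~1 therefore covers the whole scenario, including the jumps. No simulation is reported here.

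\section{Conclusion}
With fast square-wave probing, an elastic drive can recover its states and ideal gains, and follow a stable ideal loop, without an excitation assumption or a load model. For two masses and exact measurements, it suffices that the load and the inverse load inertia have two bounded derivatives, the second uniformly continuous, between separated jumps. For deterministic controllers with bounded signals and inertia-dependent gains, this requirement on the load and the noise exponent $\alpha/(5+\alpha)$ are sharp. It remains open whether one controller can attain this exponent without knowing the noise level.

\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proof of Lemma 1}
a) Differentiate $x_1$ repeatedly, using only the first $n-1$ equations of \eqref{plant}. For $i\le n-1$, this expresses $x_1^{(i)}$ as a linear form in $v,x_1,\dots,x_{i+1}$. Its coefficients depend smoothly on $\theta_1,\dots,\theta_i$, and that of $x_{i+1}$ is $(-1)^i/(\theta_1\cdots\theta_i)$. This defines $Z$. The system is triangular in $x_p$ with a nonzero diagonal, and solving it gives $\Psi$.

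b) The entry $(A^{2j-2})_{11}$ is a sum over the closed walks of length $2j-2$ that start at node $1$ of the path $1,\dots,n$. Exactly one of them reaches node $j$, and its weight is $\prod_{i<j}(-1/(\theta_i\theta_{i+1}))$. The others involve only $\theta_1,\dots,\theta_{j-1}$. Division by $\theta_1$ gives \eqref{markov}. Hence $m$ is injective, and its Jacobian is triangular and nonsingular. \hfill$\blacksquare$

\section{Proof of Lemma 2}
We omit the index $k$. Since $|u|\le2\mu$ and $\epsilon\le1$, \eqref{aug} gives $\|\dot x\|\le CW$, which proves \eqref{var}.

Let $x^\pm$ be the solution of \eqref{plant} on the whole frame with the constant input $v\pm a$, the load $\delta_s$ and $x^\pm(\bar t)=x_p(\bar t)$. The frame is shorter than $1$, so $\|x^\pm\|\le CW$. On the half-frame where $u=v\pm a$, we have $|y-x_1^\pm|\le C\epsilon$.

The number $d_i^\pm$ equals $h^{-i}$ times a fixed linear combination of the samples, and the formula is exact for polynomials of degree at most $q$. Hence, for any such polynomial $P$ and any $i\le q$,
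\begin{equation}\label{interp}
|d_i^\pm-P^{(i)}(\bar t)|\le Ch^{-i}\big(\max_I|x_1^\pm-P|+\epsilon\big).
\end{equation}

\textbf{Step 1: any frame.} By \eqref{ZPsi}, the derivative $(x_1^\pm)^{(n-1)}$ is Lipschitz with constant $CW$. Take for $P$ the Taylor polynomial of $x_1^\pm$ of degree $n-1$ at $\bar t$. For $i\le n-1$, \eqref{interp} gives
\[
|d_i^\pm-(x_1^\pm)^{(i)}(\bar t)|\le C(hW+\epsilon h^{-q})\le C\rho W .
\]
Since \eqref{ZPsi} is linear, the average of these derivatives over the two signs is the corresponding entry of $z_k$. This proves \eqref{zerr}.

\textbf{Step 2: regularity in a clean frame.} Here $\delta_s$ and the entries of $A$ and $D$ belong to $C^{n-1,\omega}(C)$. Differentiating the state equation $n-1$ times shows that $x^\pm$ has $n$ derivatives bounded by $CW$. The $n$th one is a sum of products of bounded factors, each of which is Lipschitz or has the modulus $\omega$. It therefore varies by at most $CW\omega(h)$ over the frame. We have used $h\le\omega(h)$ and $\omega(2qh)\le2q\omega(h)$.

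By \eqref{ZPsi}, $(x_1^\pm)^{(n-1)}$ is a linear form in $v\pm a$ and $x^\pm$ with constant coefficients. So $x_1^\pm$ has $q$ continuous derivatives, and it differs from its Taylor polynomial of degree $q$ by at most $CWh^q\omega(h)$. For $i\le q$, \eqref{interp} gives
\begin{equation}\label{dq}
|d_i^\pm-(x_1^\pm)^{(i)}(\bar t)|\le C(W\omega(h)+\epsilon h^{-q})\le C\sigma\rho W .
\end{equation}

\textbf{Step 3: the jumps.} We have $x^+-x^-=2ag$, where $\dot g=A(\theta(t))g+B$ and $g(\bar t)=0$. Put $s=t-\bar t$. Successive integration along the chain gives $g_j=O(|s|^j)$.

Let $\bar g$ solve the same equation with the frozen matrix $\bar A=A(\theta(\bar t))$. Then
\[
\tfrac{d}{dt}(g-\bar g)=\bar A(g-\bar g)+\big(\theta_n^{-1}(t)-\theta_n^{-1}(\bar t)\big)g_{n-1}\ee_n .
\]
The last term is $O(|s|^n)$. As $\bar A$ is tridiagonal, $\ee_1\T e^{\bar As}\ee_n=O(|s|^{n-1})$. Variation of constants yields $g_1-\bar g_1=O(|s|^{2n})$. Both functions have $q=2n-1$ continuous derivatives, so these agree at $\bar t$. In particular,
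\[
g_1^{(2j-1)}(\bar t)=\ee_1\T\bar A^{2j-2}B=m_j(\theta(\bar t)),\qquad j\le n .
\]
Subtracting the two estimates \eqref{dq} and dividing by $2a=2\sigma\mu$ proves \eqref{merr}. \hfill$\blacksquare$

\section{Proof of Theorem 1}
\textbf{Step 1: the scale dominates the state.} Let $k\ge k_0$. By \eqref{ZPsi} and \eqref{zerr},
\[
\|x_p(\bar t_k)\|\le C(|v_k|+\|\hat z_k\|+\rho_*W_k).
\]
By \eqref{mu}, each of $\mu_k/2$, $|v_k|$, $\|\hat z_k\|$ and $|e_I(t_{k+1})|$ is at most $\mu_{k+1}$. With \eqref{var}, we obtain
\begin{align*}
W_k&\le C(1+\mu_{k+1})+C\rho_*W_k,\\
W_{k+1}&\le\mu_{k+1}+W_k+C\rho_*W_{k+1}.
\end{align*}
For small $\rho_*$, it follows that
\begin{equation}\label{Wmu}
W_k+W_{k+1}\le C(1+\mu_{k+1}).
\end{equation}
As $\mu_k\ge1$, we have $W_k\le C\mu_k$ for $k>k_0$. By \eqref{merr}, every clean frame with $k>k_0$ satisfies
\begin{equation}\label{mclean}
\|\hat m_k-m(\theta(\bar t_k))\|\le C\rho_k .
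\end{equation}

\textbf{Step 2: parameters.} Let $k\ge k_1$. The interval $[t_{k-3},t_{k+1}]$ is shorter than $\tau_d$, so it contains at most one break. Hence two of the frames $k-3,k-2,k-1$ are clean. Call them $i$ and $i'$.

A median of three numbers lies between any two of them. Moreover, $m_1,\dots,m_{n-1}$ do not depend on $\theta_n$, and $m_n$ is continuous in it. By \eqref{mclean} and the intermediate value theorem,
\[
\|\bar m_{k-1}-m(\theta^\circ)\|\le C\bar\rho_k,\quad
\theta^\circ=\col\{\theta_1,\dots,\theta_{n-1},\theta_n^\circ\},
\]
for some $\theta_n^\circ$ between $\theta_n(\bar t_i)$ and $\theta_n(\bar t_{i'})$.

The point $\theta^\circ$ lies in the compact set $\Theta=\{(\theta_1,\dots,\theta_{n-1})\}\times[\underline\theta,\overline\theta]$. By Lemma~1b), the inverse of $m$ is defined and Lipschitz near $m(\Theta)$. For small $\rho_*$, its value at $\bar m_{k-1}$ therefore exists and lies in a fixed compact subset of $\R_>^n$, which is contained in $[h_{k-1},1/h_{k-1}]^n$. This value is accepted, and
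\begin{equation}\label{th}
\|\hat\theta_k-\theta^\circ\|\le C\bar\rho_k,\qquad\|\kappa(\hat\theta_k)\|\le C .
\end{equation}
If $t\in[t_k,t_{k+1})$ is not in $E$, then $\theta_n$ is Lipschitz with constant $C$ on $(t_{k-3},t_{k+1})$. Hence $|\theta_n^\circ-\theta_n(t)|\le C\bar\rho_k$. On $E$, this difference is at most $\overline\theta$. Statement 2) follows.

\textbf{Step 3: states.} Since $\Psi$ does not depend on $\theta_n$,
\[
x_p(\bar t_{k-1})=\Psi(\theta^\circ)\col\{v_{k-1},z_{k-1}\}.
\]
By \eqref{fb}, \eqref{zerr} and \eqref{th}, $\hat x_{p,k}$ differs from this vector by at most $C\bar\rho_kW_{k-1}$. Put $\hat x_k=\col\{e_I(t_k),\hat x_{p,k}\}$. Applying \eqref{var} on the frames $k-1$ and $k$, and then \eqref{Wmu}, we get
\begin{equation}\label{xhat}
\|\hat x_k-x(t)\|\le C\bar\rho_k\mu_k,\qquad t\in I_k .
\end{equation}
Together with \eqref{Wmu}, this proves statement 1). \hfill$\blacksquare$

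\section{Proof of Theorem 2 and Corollary 1}
On each frame the plant is linear with a bounded input, and $t_k\to\infty$. The solution therefore exists on $[0,\infty)$ and is bounded on bounded intervals. Assumption~2 gives $\sup\|x^*\|\le C(1+\|x^*(0)\|)$. Put $M_k=\max\{\mu_{k_1},\dots,\mu_k\}$.

\textbf{Step 1: the tracking error.} On $I_k$, define $\pi(t)=\int_{t_k}^t(u-v_k)\,d\tau$. This function vanishes at both ends of the frame, and $|\pi|\le qh_k\mu_k$. The variable $\eta=e_{ref}-\mathcal B\pi$ is thus continuous. By \eqref{aug} and \eqref{ideal},
\begin{gather*}
\dot\eta=A_{ref}\eta+F,\\
F=A_{ref}\mathcal B\pi+\mathcal B(v_k-\kappa\T(\theta)x)-\ee_0\nu .
\end{gather*}
For $k\ge k_1$, we have $v_k-\kappa\T(\theta)x=\tilde\kappa\T x+\hat\kappa\T(\hat x_k-x)$. Theorem~1, \eqref{th} and \eqref{xhat} give
\begin{equation}\label{F}
|v_k-\kappa\T(\theta)x|+\|F\|\le C(\bar\rho_k+\chi)\mu_k .
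\end{equation}

Let $j\ge k_1$. After $t_j$, each jump of $\theta_n$ contributes to $E$ at most four frames. Each has length at most $2q\bar\rho_j$ and lies within distance $1$ of the jump. By the dwell time, the integral of $\chi$ over any unit interval after $t_j$ is at most $C\bar\rho_j$. Hence
\[
\int_{t_j}^te^{-\lambda(t-\tau)}\chi(\tau)\,d\tau\le C\bar\rho_j .
\]
For $k\ge j$ and $t\in I_k$, variation of constants now gives
\begin{equation}\label{e}
\|e_{ref}(t)\|\le Ke^{-\lambda(t-t_j)}\|e_{ref}(t_j)\|+C\bar\rho_jM_k .
\end{equation}

\textbf{Step 2: the scale is bounded.} Let $k\ge k_1$ and $X=\|x(t_{k+1})\|$. Apply \eqref{th} and \eqref{xhat} on the frames $k$ and $k+1$ at their common point $t_{k+1}$:
\[
|v_k|\le C(X+\rho_*\mu_k),\qquad|v_{k+1}|\le C(X+\rho_*\mu_{k+1}).
\]
By \eqref{var}, \eqref{zerr} and \eqref{Wmu}, also $\|\hat z_k\|\le C(X+\rho_*\mu_k)$. For small $\rho_*$, substitution into \eqref{mu} yields
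\[
\mu_{k+1}\le C(1+X)+\tfrac34\mu_k .
\]
Since $\|e_{ref}(t_{k_1})\|\le C\Gamma$, the bound \eqref{e} with $j=k_1$ gives $X\le C\Gamma+C\rho_*M_k$. Decreasing $\rho_*$ once more, we obtain $\mu_{k+1}\le C\Gamma+\frac78M_k$. By induction,
\begin{equation}\label{Mk}
M_k\le C\Gamma,\qquad k\ge k_1 .
\end{equation}
Consequently $\|x\|+|u|\le C\Gamma$ after $t_{k_1}$. Inserting \eqref{Mk} into \eqref{e} and Theorem~1 proves \eqref{main}.

\textbf{Step 3: the case $k_0=0$.} By \eqref{var}, $W_0\le C(1+\|x(0)\|)$. For $k\le3$, we have $v_k=0$ and $\|\hat z_k\|\le CW_k$, so $\mu_{k+1}\le CW_k+|v_{k+1}|$. Also, $|v_4|\le C(W_3+\rho_*\mu_4)$ by \eqref{th} and \eqref{xhat}. With \eqref{Wmu}, these bounds give $W_k\le C(1+\|x(0)\|)$ for $k\le4$. This completes the proof of Theorem~2.

\textbf{Step 4: the corollary.} If $\rho_k\to0$, then a suitable $k_0$ exists. For large $t$, apply \eqref{main} with the largest $j$ such that $t_j\le t/2$. This gives \eqref{goal}. Frames have length at most $2q$, so the convergence is exponential whenever $\rho_k$ decays exponentially in $t_k$.

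In case a), $t_k\le2qh_0(1+\ln(k+1))$. Hence $h_k\le e^{1-t_k/(2qh_0)}$, and the claims follow from $\rho_k=\omega(h_k)/\sigma$.

In case b), $h_k\le1$ is a positive nonincreasing function of $t_k$, so the sequence $t_k$ cannot converge. For the two choices, $\rho_k=e^{-t_k}$ and $\rho_k=e^{t_k-\alpha t_k^2}$, respectively. Outside $E$, \eqref{F} and \eqref{Mk} give
\[
|u-u^*|\le C\Gamma(\bar\rho_k+\sigma_k)+C\|e_{ref}\| .
\]

In case c), $\rho_k=2\epsilon^{\alpha/(q+\alpha)}/\sigma$, and Theorem~2 applies with $k_0=0$. \hfill$\blacksquare$

\section{Proof of Proposition 1}
Divide $x,u,r,\delta,\nu$ and $\mu_k$ by $\Lambda=\max\{1,2\epsilon h^{-q}/(\sigma\rho_*)\}$. This leaves $\hat m_k$ and $\hat\theta_k$ unchanged. The scaled loop satisfies both assumptions with the same constants, and it has $\rho_k\le\rho_*$. The controller is the same, except that $\mu_0$ and the constant term in \eqref{mu} become $1/\Lambda\le1$. Lemma~2 and \eqref{Wmu} do not use $\mu_k\ge1$, so they remain valid. The rest of the proof of \eqref{Mk} uses this inequality only for the indices from $k_0$ to $k$.

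We work with the scaled signals. Since $\hat\theta_k\in[h,1/h]^n$, formulas \eqref{zerr}, \eqref{fb} and \eqref{mu} give $\mu_{k+1}\le C_hW_k$. By \eqref{Wmu}, $W_{k+1}\le C_hW_k$ for every $k$.

Take any $k\ge1$ with $\mu_k\ge1$. Let $j$ be the last index before $k$ with $\mu_j<1$, or $j=0$ if there is none. Then $W_j\le C(1+\|x(0)\|)$, and therefore
\[
W_i\le C_h(1+\|x(0)\|),\qquad j\le i\le j+5 .
\]
If $k>j+5$, apply \eqref{Mk} with $k_0=j+1$ and $x^*(0)=0$ to get $\mu_k\le C\mu_{j+5}$. Thus all $\mu_k$, and by \eqref{Wmu} all $W_k$, are at most $C_h(1+\|x(0)\|)$. Multiplication by $\Lambda$ finishes the proof. \hfill$\blacksquare$

\section{Proof of Theorem 3}
Unprimed signals belong to the nominal run. In this appendix, constants may depend on $\theta,\kappa,\Omega,U,L,\alpha$, but not on the controller. We take $\Delta_*\le1$ so small that $A_{ref}$ stays Hurwitz at $\theta'=\theta+\Delta\ee_n$ for $0\le\Delta\le\Delta_*$.

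\textbf{Step 1: indistinguishable runs.} For a function $w$ whose $(n-1)$th derivative is Lipschitz, define
\[
p_0=0,\quad p_1=w,\quad p_{j+1}=p_{j-1}-\theta_j'\dot p_j,\quad j\le n .
\]
Then $p_j$ is a linear combination of $w,\dots,w^{(j-1)}$, and
\[
p_{n+1}=\gamma w^{(n)}+\sum_{i<n}\beta_iw^{(i)},\quad\gamma=(-1)^n\theta_1'\cdots\theta_n' ,
\]
where the $\beta_i$ are bounded uniformly in $\Delta$.

Put $f=x_{n-1}$ and $p=\col\{p_1,\dots,p_n\}$. Substitution shows that $x_p'=x_p+p$ solves \eqref{plant} with the parameter $\theta'$, the same input $u$, and the load
\begin{equation}\label{dprime}
\delta'=p_{n+1}-(\Delta/\theta_n)f .
\end{equation}
With the noise $\nu'=-w$, the measured output is the nominal one. We thus obtain a run with the same $u$, $e_I$, $\hat x_p$ and $\hat\kappa$.

Differentiating \eqref{plant} shows that $f^{(i)}$ is a linear form in $x_p$ for $i\le n-2$, and in $x_p$ and $u$ for $i=n-1$. All these derivatives are bounded by a constant.

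\textbf{Step 2: the errors cannot be small in both runs.} Write $\kappa=\kappa(\theta)$, $\kappa'=\kappa(\theta')$ and $\varkappa=\partial\kappa/\partial\theta_n$. Then $\kappa'-\kappa=\Delta\varkappa+o(\Delta)$. Since $\hat\kappa$ is common to both runs, for small $\Delta$ and some $c_1>0$,
\begin{equation}\label{lowk}
\|\tilde\kappa(t)\|+\|\tilde\kappa'(t)\|\ge c_1\Delta .
\end{equation}

The pair $(A_{ref},\ee_0)$ is controllable. Indeed, $A_{ref}\ee_0$ is a multiple of $\mathcal B$, and it is nonzero because $A_{ref}$ is Hurwitz. The reachable subspace therefore contains $\ee_0$ and $\mathcal B$, so it is invariant under $\mathcal A$. By the chain structure, it contains every $\ee_j$.

Hence $\varkappa\T(sI-A_{ref})^{-1}\ee_0$ is a nonzero rational function. We exclude the finitely many $\Omega$ for which it vanishes at $s=\mathrm i\Omega$. Then $\varkappa\T x^*(t)$ approaches a sinusoid of amplitude $b>0$.

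Let $\xi=x^{*\prime}-x^*=\col\{0,p\}+e_{ref}-e_{ref}'$. Subtracting the motor equations of the two ideal loops gives
\[
(\kappa'-\kappa)\T x^*=\theta_1\dot\xi_1+\xi_2-\kappa^{\prime\mathrm T}\xi .
\]
Integrate over the half-periods on which the sinusoid is positive, and let time tend to infinity. This yields $2b\Delta/\Omega-o(\Delta)\le C\limsup\|\xi\|$. Thus, for small $\Delta$ and some $c_2>0$,
\begin{equation}\label{lowe}
\limsup\|e_{ref}\|+\limsup\|e_{ref}'\|\ge c_2\Delta-\sup\|p\| .
\end{equation}

\textbf{Step 3: part a).} Take $w=0$. Then $\delta'=-(\Delta/\theta_n)f$, and its derivatives up to order $n-1$ are bounded by $C\Delta\le L$. The claim follows from \eqref{lowk} and \eqref{lowe}.

\textbf{Step 4: part b).} Fix a smooth function $\phi$ with compact support in $(0,1)$ such that $\int\phi=1$ and $\int s^i\phi(s)\,ds=0$ for $1\le i<q$. For $0<h\le1$, define
\[
(SG)(t)=\int_0^1\phi(s)G(t+hs)\,ds .
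\]
Let $G$ be an $n$-fold antiderivative of $f$, so that $G^{(q)}=f^{(n-1)}$ is bounded. Take
\[
w=\frac{\Delta}{\gamma\theta_n}(G-SG).
\]
This is a fixed function of time built from the nominal run, so its dependence on later values of $f$ does not affect causality. Taylor's formula and the moment conditions give
\begin{equation}\label{w}
|w^{(i)}|\le C\Delta h^{q-i},\qquad 0\le i\le q ,
\end{equation}
almost everywhere for $i=q$. As $\gamma w^{(n)}=(\Delta/\theta_n)(f-Sf)$, equation \eqref{dprime} becomes
\[
\delta'=-(\Delta/\theta_n)Sf+\sum_{i<n}\beta_iw^{(i)} .
\]
The derivatives of $\delta'$ up to order $n-1$ are bounded by $C\Delta$. The last of them is Lipschitz with constant $C\Delta/h$, by \eqref{w} and because one derivative can be moved onto $\phi$. Its increment over a time $\tau$ is therefore at most
\[
C\Delta\min\{1,\tau/h\}\le C\Delta h^{-\alpha}\tau^\alpha .
\]

Choose $h=\epsilon^{1/(q+\alpha)}$ and $\Delta=c_3h^\alpha$, with a small constant $c_3>0$. Then $\delta'\in C^{n-1,\omega}(L)$, and $|\nu'|\le C\Delta h^q\le\epsilon$. Moreover, $\|p\|\le C\Delta h^n$ by \eqref{w}. For small $\epsilon$, this is at most $\min\{1,c_2\Delta/2\}$. The claim follows from \eqref{lowk} and \eqref{lowe}.

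\textbf{Step 5: part c).} The nominal run has infinitely many sampling intervals longer than some $\ell>0$. Take a nonzero smooth function with zero integral and compact support in $(0,\ell)$. Let $w$ consist of one translate of it inside each of these intervals. Use Step~1 with $\Delta=0$, but with $\nu'=0$.

At all sampling instants, $y$ and $e_I$ keep their nominal values. We therefore again obtain a run with the same $u$ and $\hat x_p$. Its load $p_{n+1}$ has bounded derivatives of all orders. Since $x_1'-x_1=w$ does not tend to zero, $\tilde x_p$ cannot tend to zero in both runs. \hfill$\blacksquare$

\end{document}
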